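# Efficiency of Linear Estimates of Location and Scale Parameters from Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a complete sample of size $n\ge2$ from a location and scale family with known log-concave density, Lloyd's best linear unbiased estimate of $k_1\mu+k_2\lambda$ is compared with Pitman's minimax estimate, which is non-linear in general. The efficiency of Lloyd's estimate is at least an absolute positive constant. It is also at least $1-C\sqrt\eta$, where $C$ is absolute and $\eta$ is the larger leverage of the two extreme observations. No smoothness, symmetry or finite Fisher information is assumed. The exponent $1/2$ is best possible, and no positive lower bound holds over unimodal densities. For log-concave densities, the variance of Downton's estimate with any number $2\le d\le n$ of polynomial terms is also found within absolute constant factors. The results are applied to the two-parameter Rayleigh distribution.

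## 1. Introduction

Let $X_1<\dots<X_n$, $n\ge 2$, be a complete ordered sample from $F\big(\frac{x-\mu}{\lambda}\big)$, where $F$ has a known density $f$. It is required to estimate $\theta=k_1\mu+k_2\lambda$, with $k=(k_1,k_2)'\ne0$.

Lloyd [14] found the best linear unbiased estimates (BLUE) $\mu^*,\lambda^*$ by least squares. Blom [4] and Downton [9] gave simpler substitutes. Akhter and Hirai [1] computed Downton's estimate with cubic coefficients for Rayleigh samples of sizes 5, 6 and 7, and concluded that it can take the place of the BLUE. Such comparisons leave open how good the BLUE itself is. For the Rayleigh distribution the Cramér–Rao bound gives no answer, since the Fisher information for $\mu$ is infinite.

An estimate $T$ is *equivariant* if $T(a+bX)=k_1a+bT(X)$ for all $a$ and all $b>0$. Put
$$V_n=\frac{\operatorname{Var}(k_1\mu^*+k_2\lambda^*)}{\lambda^2},\qquad R_n=\inf_{T\text{ equivariant}}\frac{E(T-\theta)^2}{\lambda^2}.$$
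The infimum is attained by Pitman's estimate [15]. By the Hunt–Stein theorem [13], $R_n$ is also the minimax risk among all estimates. We call $R_n/V_n\le1$ the efficiency of the BLUE.

For a fixed regular density, linear estimates are known to be asymptotically efficient; see Jung [12], Blom [4], and Chernoff, Gastwirth and Johns [6]. Polfeldt [16] found the order of the least variance for a location parameter when the density varies regularly at an end point. In finite samples, Compton and Valiant [7] attained the two-point lower bound for the location of a unimodal density up to a logarithmic loss. The closest work is that of Wang and Gao [18]. They attain this bound up to constants for the centre of a symmetric log-concave density of unknown shape, using order statistics with data-dependent weights. We take the shape as known, and treat Lloyd's own estimate, both parameters, asymmetric densities, and efficiencies close to one.

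Write $EX_i=\mu+\alpha_i\lambda$. The leverage of the extreme observations is
$$\eta=\max_{i\in\{1,n\}}\frac{\operatorname{Var}(\mu^*+\alpha_i\lambda^*)}{\operatorname{Var}X_i}\le 1 .\tag{1.1}$$
It can be computed from the usual tables of the BLUE. We prove that, for every log-concave $f$, every $n\ge2$ and every $k$,
$$R_n/V_n\ge\max\{c,\;1-C\sqrt\eta\,\}.$$
Thus a non-linear estimate gains at most a bounded factor. It gains almost nothing unless one extreme observation is by itself comparable in precision with its fitted value.

Sections 2 and 3 prepare the proof, which is given in Section 4. Section 5 treats polynomial coefficients, Section 6 the Rayleigh distribution, and Section 7 the sharpness of the bounds. Censored samples are not treated.

The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. We do not evaluate them.

## 2. Properties of Ordered Random Variables from a Log-Concave Distribution

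Let $f$ be log-concave, $Q=F^{-1}$ and $h(u)=f(Q(u))$. Then $Q'=1/h$, and $h$ is concave because $h'=(\log f)'\circ Q$. Hence $h(u)/u$ is non-increasing, $h(u)/(1-u)$ is non-decreasing, and
$$-\frac{h(u)}{1-u}\le h'(u)\le\frac{h(u)}u,\qquad \frac{h(t)}{h(u)}\ \text{ lies between }\ \frac tu\ \text{ and }\ \frac{1-t}{1-u}.\tag{2.1}$$

Write $Y_i=(X_i-\mu)/\lambda=Q(U_i)$, where the $U_i$ are uniform order statistics. We denote
$$N=n+1,\quad p_i=i/N,\quad \xi_i=Q(p_i),\quad w(u)=u(1-u),\quad z(u)=\log\frac u{1-u},$$
and write $h_i,w_i,z_i$ for the values at $p_i$. Let $\mathcal L$ be the space of linear functions $L=c_0+\sum c_iY_i$. Every statement about the left end of the sample has a counterpart at the right end, obtained by reflection.

We use two known facts. The vector $Y$ has a log-concave density, so Borell's inequality [5] gives
$$\|L\|_3\lesssim\|L\|_1\qquad(L\in\mathcal L).\tag{2.2}$$
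By Bickel [3] and Székely and Móri [17],
$$0\le\operatorname{Corr}(Y_i,Y_j)\le e^{-|z_i-z_j|/2}.\tag{2.3}$$

**Property 1.** *We have $\|h_i(Y_i-\xi_i)-(U_i-p_i)\|_2\lesssim1/N$. Consequently $\|Y_i-\xi_i\|_2\lesssim\sqrt{w_i/N}\,/h_i$.*

*Proof.* By (2.1), $|h_i/h(u)-1|\le|u-p_i|/w(u)$. The first difference is therefore at most $\Lambda(z(U_i))$ in absolute value, where
$$\Lambda(z(u))=\int_{p_i}^u\frac{x-p_i}{w(x)}\,dx .$$
Since $d\Lambda/dz=u-p_i$, the function $\Lambda$ is convex with minimum zero at $z_i$. The density of $z(U_i)$ is proportional to $u^i(1-u)^{N-i}$, and hence to $e^{-N\Lambda}$. Convexity gives $\Lambda(z)/2\ge\Lambda((z+z_i)/2)$, so $Ee^{N\Lambda/2}\le2$. This proves the first bound. The second follows from $\operatorname{Var}U_i=w_i/(N+1)$. ∎

**Property 2.** *For $L\in\mathcal L$ we have $|c_1|\lesssim Nh_1\sqrt{\operatorname{Var}L}$. In particular $\operatorname{Var}Y_1\asymp(Nh_1)^{-2}$.*

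*Proof.* Given $U_2=t\ge p_1$ and $U_3,\dots,U_n$, the density of $Y_1$ is at most $\sup_{u<t}h(u)/t\le\frac32Nh_1$. Its conditional variance is then $\gtrsim(Nh_1)^{-2}$. Now use $P(U_2\ge p_1)\ge1/e$ and
$$\operatorname{Var}L\ge c_1^2\,E\operatorname{Var}(Y_1\mid U_2,\dots,U_n).\qquad∎$$

The next property is a mean square form of Bahadur's representation [2, 10]. Let $H_u=\#\{j:U_j\le u\}-nu$.

**Property 3.** *If $p_1\le u\le p_n$ and $|u-p_i|\le1/N$, then*
$$\|H_u+Nh_i(Y_i-\xi_i)\|_2\lesssim(Nw(u))^{1/4}.$$

*Proof.* The function $\kappa(x)=\min(x,u)-xu$ is 1-Lipschitz and vanishes at 0 and 1. Also $H_u=\sum_j\kappa'(U_j)$. Integration by parts in each unordered uniform variable gives $EU_iH_u=-E\kappa(U_i)$. Since $\kappa(u)=w(u)$,
$$E\big(H_u+N(U_i-p_i)\big)^2=nw(u)+\frac{N^2w_i}{N+1}-2NE\kappa(U_i)\le1+2NE|U_i-u|\lesssim\sqrt{Nw(u)} .$$
Property 1 completes the proof. ∎

## 3. Covariance between Linear Functions and the Score

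We identify a direction $(a,b)'$ in the parameter plane with the function $v(x)=a+bx$. Put $g(u)=v(Q(u))h(u)$, so that
$$g'=b+v(Q)h'=b+gh'/h.\tag{3.1}$$
Let $g_i=g(p_i)$ for $1\le i\le n$, and $g_0=g_N=0$.

The formal score of one observation is $-g'(U)$, which need not have a finite variance. We replace $g'$ by
$$\gamma=Ng_1\ \text{ on }(0,p_1),\qquad \gamma=g'\ \text{ on }(p_1,p_n),\qquad\gamma=-Ng_n\ \text{ on }(p_n,1),$$
and define
$$I_n=\int_0^1\gamma^2\,du,\qquad K=NI_n,\qquad B=N(|g_1|+|g_n|),\qquad S=-\sum_{j=1}^n\gamma(U_j).\tag{3.2}$$
Then $\int\gamma=0$, $ES=0$ and $ES^2=nI_n$. Both $I_n$ and $K$ are positive definite quadratic forms in $v$. We use the same letter for a form and its matrix.

**Property 4.** *We have*
$$|b|\log n\le B\le\sqrt{2K},\qquad b^2\lesssim I_n.\tag{3.3}$$
*For $0<t<1/2$,*
$$\int_{(t,1-t)}|d\gamma|\lesssim\min\{B,\sqrt{I_n/t}\,\}.\tag{3.4}$$
*In particular $\sup|\gamma|\lesssim B$.*

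*Proof.* Since $h(u)\le Nh_1u$ for $u\ge p_1$, we have $Nh_1(\xi_n-\xi_1)\ge\log n$. The same holds with $h_n$ in place of $h_1$. Hence
$$B\ge\frac{|v(\xi_1)|+|v(\xi_n)|}{\xi_n-\xi_1}\log n\ge|b|\log n .$$
The bound $B^2\le2K$ is immediate. For $p_1\le t\le p_n$,
$$|g(t)|=\Big|\int_0^t\gamma\Big|\le\sqrt{I_n\min(t,1-t)}.$$
Integrating (3.1) over $[1/3,2/3]$ now gives $b^2\lesssim I_n$.

Next, $dg'=b(h'/h)\,du+v(Q)\,dh'$. Here $dh'\le0$, and $v(Q)$ changes sign at most once. Integrate $v(Q)\,dh'$ by parts on each interval of constant sign. The boundary term at a zero of $v(Q)$ vanishes, and $|h'|/h\le1/w$. For $t\ge p_1$ we obtain
$$\int_{(t,1-t)}|dg'|\le\frac{|g(t)|+|g(1-t)|}{t}+4|b|\log\frac1t .$$
The right side is $\lesssim\sqrt{I_n/t}$, and at $t=p_1$ it is $\lesssim B$. The jumps of $\gamma$ at $p_1$ and $p_n$ are $\lesssim B$ by (3.1). So the whole variation of $\gamma$ is $\lesssim B$. For $t<p_1$ we have $B\le\sqrt{2I_n/t}$, which finishes the proof. ∎

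Consider the linear function, with coefficients of Blom's type,
$$L_v=-N^2\sum_{i=1}^nh_i(g_{i-1}-2g_i+g_{i+1})(Y_i-\xi_i).$$

**Property 5.** *We have*
$$\|S-L_v\|_2\lesssim\int(Nw)^{1/4}|d\gamma|\lesssim B^{1/2}K^{1/4}.$$

*Proof.* We have $S=\int H_u\,d\gamma(u)$, and $d\gamma$ is carried by $[p_1,p_n]$. On this interval the functions $e_i(u)=(1-N|u-p_i|)_+$ add up to one. Also $\int e_i\,d\gamma=N(g_{i-1}-2g_i+g_{i+1})$. Thus
$$S-L_v=\int\sum_ie_i(u)\big[H_u+Nh_i(Y_i-\xi_i)\big]\,d\gamma(u).$$
Minkowski's inequality and Property 3 give the first bound. By Fubini's theorem and (3.4),
$$\int(Nw)^{1/4}|d\gamma|\lesssim N^{1/4}\int_0^\infty\min\{B,\sqrt{I_n/t}\,\}\,t^{-3/4}dt\lesssim B^{1/2}(NI_n)^{1/4}.\qquad∎$$

Let $\Omega=\{y:y_1<\dots<y_n\}$ and $D=\sum v(y_i)\,\partial/\partial y_i$. The next property replaces the covariance identity on which the Cramér–Rao inequality rests.

**Property 6.** *Let $\varphi$ be continuously differentiable on $\Omega$, with $D\varphi$ of at most linear growth. Suppose that $|\varphi|\le|\ell|$ for an affine function $\ell$. Then*
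$$|E\,D\varphi(Y)-E\,\varphi(Y)S|\lesssim B\,\|\ell(Y)\|_2 .$$

*Proof.* We may assume that $f$ is smooth and positive. Indeed, convolve $f$ with a centred normal density whose variance tends to zero; this preserves log-concavity. The quantile functions converge pointwise and in $L^2(0,1)$. The concave functions $h$ converge pointwise, so their derivatives converge almost everywhere and boundedly on $[p_1,p_n]$. With the $U_i$ held fixed, both sides of the inequality therefore converge.

Put $L=\ell(Y)=c_0+\sum c_iY_i$. We first show that
$$E\,|L|\sum_i|g'(U_i)-\gamma(U_i)|\lesssim B\|L\|_2.\tag{3.5}$$
By reflection it is enough to treat $q=|g'-\gamma|\,1_{(0,p_1)}$. For $u<p_1$ let $\omega(u)=1+Nh_1(\xi_1-Q(u))$. By (2.1),
$$1\le\omega\le1+\log\frac1{Nu},\qquad-\tfrac32h_1\le h'\le\frac{3h_1}{2u}.$$
By (3.3), $Nh_1|v(Q)|\lesssim B\omega$. Therefore
$$q\lesssim B\Big(1+\frac{\omega|h'|}{Nh_1}\Big)\lesssim\frac{B\omega}{Nu}.\tag{3.6}$$
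Since $|h'|\le h'+3h_1$ and $\omega'=-Nh_1/h$, integration by parts gives
$$\int_0^{p_1}|h'|\omega^2\le h_1+2Nh_1\int_0^{p_1}\omega+3h_1\int_0^{p_1}\omega^2\lesssim h_1 .$$
Hence $\int_0^{p_1} q\omega\lesssim B/N$.

For $i\ge2$ the density of $U_i$ on $(0,p_1)$ is at most $N^2u/(i-1)!$. So (3.6) gives $Eq(U_i)^{3/2}\lesssim B^{3/2}/(i-1)!$. By Hölder's inequality and (2.2), these terms together contribute $\lesssim B\|L\|_2$.

For $i=1$ write $L=c_1(Y_1-\xi_1)+L'$, where $L'$ depends only on $U_2,\dots,U_n$. Property 2 gives
$$E\,q(U_1)|c_1(Y_1-\xi_1)|\lesssim\|L\|_2\,N\int_0^{p_1} q\omega\lesssim B\|L\|_2.$$
Properties 1 and 2 with (2.2) give $\|L'\|_3\lesssim\|L\|_2$. Given the other variables, $U_1$ is uniform on $(0,U_2)$. Since $\|1/U_2\|_{3/2}\lesssim N$,
$$E\,q(U_1)|L'|\le E\big(|L'|/U_2\big)\int_0^{p_1} q\lesssim B\|L\|_2 .$$
This proves (3.5).

Finally, let $\Theta=n!\,\varphi\prod f(y_i)$ and $\mathbf v=(v(y_1),\dots,v(y_n))$. Then
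$$\operatorname{div}(\Theta\mathbf v)=\Big(D\varphi+\varphi\sum_i g'(F(y_i))\Big)\,n!\prod_i f(y_i),$$
which is integrable by (3.5). The field $\mathbf v$ generates affine maps $\tau_s$ of $\Omega$ onto itself, and
$$\frac d{ds}\big[e^{nbs}\Theta(\tau_sy)\big]=e^{nbs}\operatorname{div}(\Theta\mathbf v)(\tau_sy).$$
Integrating over $0<s<1$ and $y\in\Omega$ gives $\int_\Omega\operatorname{div}(\Theta\mathbf v)=0$. Thus $ED\varphi=-E\varphi\sum g'(U_i)$, and (3.5) gives the result. ∎

## 4. Efficiency of the Best Linear Unbiased Estimate (BLUE)

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every log-concave $f$, every complete sample of size $n\ge2$ and every $k\neq0$:*

*(i) $R_n\ge c\,V_n$;*

*(ii) $R_n\ge(1-C\sqrt\eta\,)V_n$;*

*(iii) $V_n\asymp k'K^{-1}k$, and the ratio of these two quantities is $1+O(\sqrt\eta)$. Moreover $\eta\asymp\sup_{v\ne0}B^2/K$.*

*Proof.* Let $\Sigma$ be the covariance matrix of $Y$, and let $v(\alpha)$ be the vector with entries $v(\alpha_i)$. Put
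$$Z_v=v(\alpha)'\Sigma^{-1}(Y-\alpha),\qquad M(v)=EZ_v^2 .$$
By least squares theory, $(\mu^*,\lambda^*)$ has covariance matrix $\lambda^2M^{-1}$. In particular $V_n=k'M^{-1}k$.

**Step 1. Comparison with the score.** For an affine function $\ell$ we have
$$ED\ell(Y)=\sum c_iv(\alpha_i)=E\,\ell(Y)Z_v.$$
Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Property 6 with $\varphi=\ell$, followed by Property 5 and (3.3), gives
$$\|Z_v-\Pi S\|_2\lesssim B,\qquad\|S-Z_v\|_2^2\lesssim B\sqrt K.\tag{4.1}$$
Also $K-\|\Pi S\|_2^2=I_n+\|S-\Pi S\|_2^2$, and $I_n\le\sup\gamma^2\lesssim B^2$. Hence
$$|M-K|\lesssim B\sqrt K\lesssim K.\tag{4.2}$$

**Step 2. Proof of (iii).** By (1.1),
$$\eta=\max_{i\in\{1,n\}}\ \sup_{v\ne0}\frac{v(\alpha_i)^2}{M(v)\operatorname{Var}Y_i}.\tag{4.3}$$
For $i=1,n$ we have $\operatorname{Var}Y_i\asymp(Nh_i)^{-2}$ and $Nh_i|\alpha_i-\xi_i|\lesssim1$. Therefore
$$B\lesssim\sqrt{\eta M}+|b|.\tag{4.4}$$
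If $n$ exceeds an absolute constant $n_0$, the term $|b|\le B/\log n$ can be absorbed on the left.

Suppose that $n\le n_0$. For $v\equiv1$, (4.4) and (4.2) give $B^2\lesssim\eta K\lesssim\eta NB^2$, so $\eta\gtrsim1$. Comparing $\lambda^*$ with the unbiased multiple of the sample range and using (2.2), we get $(M^{-1})_{22}\lesssim1$. Thus $b^2\lesssim M\lesssim\eta M$ for all $v$.

In both cases
$$|b|\lesssim B\lesssim\sqrt{\eta M}.\tag{4.5}$$
Now (4.2) gives $|M-K|\lesssim\sqrt{\eta MK}$. Since $\eta\le1$, it follows that $M\asymp K$ and $M=(1+O(\sqrt\eta))K$. The same relations then hold for the inverse forms.

By (4.5), $B^2/K\lesssim\eta$. Conversely, $Nh_i|v(\alpha_i)|\lesssim B$ for $i=1,n$, so (4.3) gives $\eta\lesssim\sup B^2/K$. This proves (iii).

**Step 3. Equivariant estimates.** Rescale $k$ so that $V_n=1$, and take $v=M^{-1}k$. Then $M(v)=k_1a+k_2b=1$. At $\mu=0$, $\lambda=1$ the error of the BLUE of $\theta$ is $Z=Z_v$. Put $W=\lambda^*(Y)$. As functions of $y$,
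$$DZ=1+bZ,\qquad DW=bW .$$
We have $EW=1$. By (4.1) and (4.5), the latter applied in every direction,
$$|b|+B\lesssim\sqrt\eta,\qquad E(S-Z)^2\lesssim\sqrt\eta,\qquad\operatorname{Var}W=(M^{-1})_{22}\lesssim\eta.\tag{4.6}$$

Following Pitman [15], let $A=\big((Y_i-Y_1)/(Y_n-Y_1)\big)_{1<i<n}$ be the configuration of the sample. It is trivial if $n=2$, and it satisfies $DA=0$.

The difference of two equivariant estimates, divided by $W$, is invariant. It is therefore a function of $A$; note that $W\ne0$ almost surely. Hence
$$R_n=\inf_\psi E\big(Z-\psi(A)W\big)^2=1-E\Gamma,\qquad\Gamma=\frac{E(ZW\mid A)^2}{E(W^2\mid A)}.\tag{4.7}$$
By density in $L^2$, the infimum may be taken over smooth $\psi$ of compact support.

**Step 4. Proof of (i).** For such a $\psi$ let $Z_0=Z-\psi(A)W$. Then $DZ_0=1+bZ_0$, so $t=\|Z_0\|_2>0$. Apply Property 6 to $\varphi=\arctan(Z_0/t)$ with $\ell=\pi/2$. By (4.6), $ED\varphi\lesssim\|S\|_2+B\lesssim1$. On the other hand, Jensen's inequality gives
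$$ED\varphi=E\,\frac{1+bZ_0}{t(1+Z_0^2/t^2)}\ge\frac1{2t}-\frac{|b|}2 .$$
Hence $t\gtrsim1$, which proves (i).

**Step 5. Proof of (ii).** Put
$$\Delta_1=|E(WS\mid A)|,\qquad\Delta_2=|E(ZS\mid A)-1|,\qquad\rho^2=E\big((S-Z)^2\mid A\big).$$
Apply Property 6 to $\psi(A)W$ and to $\psi(A)Z$, and take the supremum over smooth, compactly supported $\psi$ with $|\psi|\le1$. With (4.6) this gives
$$E\Delta_1+E\Delta_2+E\rho^2\lesssim\sqrt\eta.\tag{4.8}$$

Let $\mathcal E$ be the event that $\Delta_1\le1$ and $E(W\mid A)\ge1/2$. By the inequalities of Markov and Chebyshev, $P(\mathcal E^c)\lesssim\sqrt\eta$.

On $\mathcal E$, write $ZW=SW-(S-Z)W$. The Cauchy–Schwarz inequality gives $\sqrt\Gamma\le2\Delta_1+\rho$, and so $\Gamma\le8\Delta_1+2\rho^2$.

On $\mathcal E^c$, use $Z^2\le2ZS+(S-Z)^2$ to obtain
$$\Gamma\le E(Z^2\mid A)\le2+2\Delta_2+\rho^2 .$$
Thus $E\Gamma\lesssim\sqrt\eta$ by (4.8), and (4.7) proves (ii). ∎

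## 5. Polynomial Coefficient Estimates

Suppose that the coefficients $(c_1,\dots,c_n)$ are restricted to a linear space $\mathcal P$. Put
$$M_{\mathcal P}(v)=\sup_{0\ne(c_i)\in\mathcal P}\frac{\big(\sum c_iv(\alpha_i)\big)^2}{\operatorname{Var}\sum c_iY_i}.\tag{5.1}$$
When this form is positive definite, the Gauss–Markov theorem shows that the best unbiased estimate in the class has variance $\lambda^2k'M_{\mathcal P}^{-1}k$.

Downton's estimate with $d$ terms corresponds to coefficients that are polynomials in $i$ of degree less than $d$. We denote its form by $M_{n,d}$ and its variance by $\lambda^2V_{n,d}$. The cubic coefficient estimate of [1] has $d=4$, and the BLUE has $d=n$.

**Theorem 2.** *Let $f$ be log-concave, $2\le d\le n$ and $m=\min(n,d^2)$. Then, for complete samples and every $k\ne0$,*
$$V_{n,d}\asymp\frac mn\,R_m .$$

So, up to constants, $d$ terms do as well as dividing the sample into blocks of size $m$ and averaging the blocks' BLUEs.

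*Proof.* By Theorem 1 it suffices to show that $M_{n,d}\asymp nI_m$. Put $\delta=1/(m+1)$. For $t\le1/2$, (2.1) gives
$$h(t)|Q(u)-Q(t)|\le\begin{cases}t\log(t/u),&u\le t,\\ -\log(1-u),&u\ge t.\end{cases}\tag{5.2}$$
We use the Fejér polynomials $\Phi_j$, of degree $j-1$, defined by
$$\Phi_j(\sin^2x)=\frac{\sin^2jx}{j^2\sin^2x}.$$
They satisfy $0\le\Phi_j(u)\le\min\{1,1/(j^2u)\}$ on $[0,1]$, and $\Phi_j\ge4/\pi^2$ on $[0,j^{-2}]$.

**Upper bound for $M_{n,d}$.** If $m=n$, use $M_{n,d}\le M\lesssim nI_n$. So let $m=d^2$, and let $T=\sum c_iY_i$ have polynomial coefficients of degree less than $d$. By the formula for binomial factorial moments,
$$J(u)=n\sum_ic_i\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$$
has degree less than $d$. Also $\sum c_iv(\alpha_i)=\int Jv(Q)$.

Let $\Psi(u)$ be $n$ times the conditional mean of $T-ET$, given that a specified unordered uniform variable equals $u$. Then $\Psi'=J/h$, and Hájek's projection [11] gives $\operatorname{Var}T\ge\|\Psi\|_2^2/n$.

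Take $\gamma$ for sample size $m$, and let $G(u)=\int_0^u\gamma$. Then $G=g$ on $[\delta,1-\delta]$. Since $\Psi$ grows at most logarithmically at the ends,
$$\int_0^1Jv(Q)=-\int_0^1\Psi\gamma+\int_0^1J\,\frac{g-G}h .\tag{5.3}$$
The first term is at most $\|\Psi\|_2\sqrt{I_m}$ in absolute value. By (2.1), (5.2) and (3.3),
$$\int_0^\delta\frac{|g-G|}h\le\frac{\delta\,(2|g(\delta)|+|b|\delta)}{h(\delta)}\lesssim\frac{\sqrt{I_m}}{d^3h(\delta)}.\tag{5.4}$$

To bound $J$, consider the polynomial
$$P(u)=h(\delta)\Psi(\delta)+\int_\delta^uJ=h(u)\Psi(u)-\int_\delta^uh'\Psi .$$
For $\delta\le u\le1/2$, (2.1) gives
$$|P(u)|\le\frac{u\,h(\delta)}\delta\Big(|\Psi(u)|+\frac1u\int_0^u|\Psi|\Big).$$
By Hardy's inequality, the norm of $\Phi_dP$ in $L^2[\delta,1/2]$ is $\lesssim h(\delta)\|\Psi\|_2$.

We apply three classical inequalities [8] to $\Phi_dP$, whose degree is less than $2d$. Its maximum modulus on $[\delta,1/2]$ is at most $Cd$ times this norm (Nikol'skii). Passing to $[0,1/2]$ costs a constant factor, because $\delta\le d^{-2}$ (Chebyshev). Differentiating costs a factor $Cd^2$ (Markov).

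On $[0,\delta]$ we have $\Phi_d\gtrsim1$ and $|\Phi_d'|\lesssim d^2$. Hence $|J|=|P'|\lesssim d^3h(\delta)\|\Psi\|_2$ there. With (5.4) and its reflection, this bounds (5.3) by $C\|\Psi\|_2\sqrt{I_m}$ in absolute value. Therefore $M_{n,d}\lesssim nI_m$.

**Lower bound for $M_{n,d}$.** First take Gini's coefficients $c_i=2p_i-1$, whose sum is zero. We have $2w\,h(1/2)\le h\le2h(1/2)$. Using Property 1 for the second estimate, we get
$$\sum c_i\alpha_i=\frac1N\sum_{i<j}E(Y_j-Y_i)\gtrsim\frac N{h(1/2)},\qquad \sum_i\sqrt{\operatorname{Var}Y_i}\lesssim\frac{\sqrt N}{h(1/2)} .$$
Hence
$$M_{n,d}\gtrsim Nb^2.\tag{5.5}$$

Next let $j$ run through the numbers $1,2,4,\dots$ not exceeding $\max(1,\sqrt m/3)$, and put $t=1/(2j^2)$. Then $Nt\ge1$. Let $\pi_{ti}$ be proportional to $\Phi_j(p_i)^3$, with $\sum_i\pi_{ti}=1$. These coefficients have degree $3(j-1)<d$, and
$$\pi_{ti}\lesssim(Nt)^{-1}\min(1,t/p_i)^3.$$
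We claim that
$$\sum_i\pi_{ti}\,\frac{h(t)}{h_i}\sqrt{\frac{w_i}t}\;e^{|z_i-z(t)|/4}\lesssim1.\tag{5.6}$$
Indeed, by (2.1) the terms with $p_i\le t$, with $t<p_i\le1/2$ and with $p_i>1/2$ are bounded respectively by constant multiples of
$$(Nt)^{-1}(t/p_i)^{3/4},\qquad(Nt)^{-1}(t/p_i)^{9/4},\qquad N^{-1}(1-p_i)^{-3/4}.$$
Each of these has a bounded sum over its range.

Let $T_t=\sqrt{N/t}\;h(t)\sum_i\pi_{ti}Y_i$. Property 1, (2.3) and (5.6) give
$$|\operatorname{Cov}(T_t,T_{t'})|\lesssim e^{-|z(t)-z(t')|/4}.$$
The points $z(t)$ are at least $\log4$ apart, so $\operatorname{Var}\sum x_tT_t\lesssim\sum x_t^2$ for all real $x_t$.

By (5.2), $h(t)\sum_i\pi_{ti}|\xi_i-Q(t)|\lesssim t$. By Property 1 and (5.6), $h(t)\sum_i\pi_{ti}|\alpha_i-\xi_i|\lesssim\sqrt{t/N}\le t$. So the sum $\sum c_iv(\alpha_i)$ for $T_t$ equals
$$s_t=\sqrt{N/t}\,\big(g(t)+O(|b|t)\big).$$
Taking $x_t=s_t$ in (5.1) gives $M_{n,d}\gtrsim\sum s_t^2$. With (5.5),
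$$M_{n,d}\gtrsim N\Big(b^2+\sum_t\frac{g(t)^2}t\Big).$$

The intervals $[t/27,t]$ cover $[\delta,1/2]$. On such an interval $|g(u)|\lesssim|g(t)|+|b|t$ by (5.2), and $|g'(u)|\le|b|+|g(u)|/u$ by (3.1). Thus
$$\frac{g(\delta)^2}\delta+\int_\delta^{1/2}g'^2\lesssim b^2+\sum_t\frac{g(t)^2}t .$$
Adding the reflected inequality gives $NI_m\lesssim M_{n,d}$. ∎

**Corollary.** *If $\sqrt n\le d\le n$, then $R_n/V_{n,d}\ge c$ for every log-concave $f$ and every $k\ne0$. The order $\sqrt n$ cannot be reduced.*

For the second statement, take the exponential distribution and $\theta=\mu$. Here $R_m\asymp V_m=1/(m(m-1))$, so $R_n/V_{n,d}\asymp\min(1,d^2/n)$.

## 6. Estimates from the Two-Parameter Rayleigh Distribution

The density $f(x)=2xe^{-x^2}$, $x>0$, is log-concave. With $x=Q(u)$,
$$g=2x(a+bx)e^{-x^2},\qquad g'=a(x^{-1}-2x)+b(2-2x^2).$$
Since $\xi_1^2\sim1/N$ and $\xi_n^2=\log N$, we find
$$I_n=\begin{pmatrix}\log n+O(1)&O(1)\\O(1)&4+o(1)\end{pmatrix},\qquad B\lesssim|a|\sqrt n+|b|\log n .$$
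Hence $\eta\lesssim1/\log n$. By Theorem 1 the BLUE has efficiency $1-O((\log n)^{-1/2})$, uniformly in $k$, and
$$\operatorname{Var}\mu^*\sim\frac{\lambda^2}{n\log n},\qquad\operatorname{Var}\lambda^*\sim\frac{\lambda^2}{4n}.$$
The rate for $\mu$ agrees with that found by Woodroofe [19] for maximum likelihood.

By Theorem 2, the cubic coefficient estimate of $\lambda$ has efficiency bounded away from zero. Its efficiency for $\mu$ is of exact order $1/\log n$. For the location parameter, therefore, the small sample conclusion of [1] does not extend to large samples.

## 7. Asymptotic Properties and Sharpness of the Bounds

Let $f$ be a fixed log-concave density which is absolutely continuous on the line, with $\int(1+x^2)f'^2/f<\infty$. Then $Ng_1^2\le\int_0^{p_1}g'^2\to0$, and likewise $Ng_n^2\to0$. So $I_n$ tends to the Fisher information matrix and $\eta\to0$. Theorem 1 thus contains the classical asymptotic efficiency of the BLUE for these densities.

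**Theorem 3.**

*(i) There are log-concave densities $f_n$ and vectors $k$, depending on $n$, for which $\eta\to0$ and $1-R_n/V_n\ge c\sqrt\eta$ for all large $n$.*

*(ii) For every large $n$ there is a symmetric unimodal density for which the BLUE of $\mu$ has efficiency at most $\exp(-cn^{1/4})$.*

*Proof of (i).* Put $\delta=n^{-3/4}$ and $\varepsilon=n^{-1/4}\log n$. Take the truncated logistic distribution with
$$Q(u)=\frac1{1+\delta}\log\frac{u+\delta}{1-u},\qquad h(u)=(u+\delta)(1-u).$$
Writing $|v|=|a|+|b|$, we have
$$|g'|\lesssim|v|\log(1/w),\qquad|g''|\lesssim|v|/w,\qquad B\lesssim|v|\sqrt n\,\varepsilon .$$
By dominated convergence, $I_n$ tends to the Fisher information matrix of the logistic distribution. Hence $M\asymp K\asymp n|v|^2$ and $\sqrt\eta\lesssim\varepsilon$.

We estimate the end point $\theta=\mu+Q(0)\lambda$, for which $V_n\asymp(\log n)^2/n$. At $\mu=0$, $\lambda=1$, write the error of its BLUE $\theta^*$ as $\sqrt{V_n}\,Z_v$, where $M(v)=1$. Then $\sup|\gamma|\lesssim B\lesssim\varepsilon$ and $ES^2\to1$. The first bounds in Property 5 and in (4.1) give
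$$\|S-Z_v\|_2\lesssim B+|v|N^{1/4}\lesssim\varepsilon .$$

Let $t=\delta\sqrt{V_n}/4$, so that $nt\asymp\varepsilon$. Consider the event that exactly one unordered uniform variable is below $t$ and the other $n-1$ contribute at least 2 to $S$. By Lindeberg's theorem, the sum of $n-1$ unordered terms of $S$ exceeds 2 with probability at least $c$. The event therefore has probability at least $nt(c-nt)\gtrsim\varepsilon$.

On this event $S\ge3/2$ and $Y_1-Q(0)\le2t/\delta=\sqrt{V_n}/2$, for large $n$. Since $P(|S-Z_v|>1/2)\lesssim\varepsilon^2$,
$$P\big(Z_v\ge1,\ Y_1-Q(0)\le\sqrt{V_n}/2\big)\gtrsim\varepsilon .$$
The equivariant estimate $\min(\theta^*,X_1)$ never has a larger error than $\theta^*$, because $\theta\le X_1$. On the last event it reduces the squared error by at least $\frac34V_n$. Thus $1-R_n/V_n\gtrsim\varepsilon\gtrsim\sqrt\eta$.

*Proof of (ii).* Put $\beta=n^{-3/4}$. Mix the uniform distributions on $(-1/2,1/2)$ and $(-\tau,\tau)$ with weights $1-\beta$ and $\beta$, where $0<\tau<\beta/2$. The coefficients of $\mu^*$ add up to one, so $|c_i|\ge1/n$ for some $i$.

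Set $U_0=0$ and $U_N=1$, and consider the interval $(U_{i-1},U_{i+1})$. If it meets $[\frac12-\beta,\frac12+\beta]$, then either its length exceeds $\beta$ or $|U_i-\frac12|\le2\beta$. This has probability $\lesssim1/(n\beta)+\beta\sqrt n\to0$, uniformly in $i$. Its length is at least $1/N$ with probability at least $1/e$.

So with probability at least $c$, the conditional distribution of $Y_i$ given the other order statistics is uniform on an interval of length at least $1/N$. Hence $V_n\gtrsim n^{-4}$, uniformly in $\tau$.

Now estimate $\mu$ by the midpoint of the two closest observations. This estimate is equivariant, and at $\lambda=1$ its error is at most $1/2$. If at least two observations come from the narrow component, the error tends to zero in probability as $\tau\to0$. Therefore
$$\limsup_{\tau\to0}R_n\le(1+n\beta)e^{-(n-1)\beta}.$$
Since $n\beta=n^{1/4}$, a sufficiently small $\tau$ gives (ii). ∎
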